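# Learning from the Denoising Factor: The Optimal Convergence Exponent of Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) via over-the-air computation (AirComp), the edge server rescales its received signal by a denoising factor that depends on the channel gains and on the norms of the local updates. For this design, Zhu et al. obtained an $\mathcal O(1/T)$ optimality gap on $L$-smooth, $\mu$-strongly convex objectives. Receiver noise keeps their bound at this order even with full-batch gradients. We determine how far the rate can be improved when the edge devices are unchanged and the server is arbitrary. For full-batch gradient transmission over Rayleigh fading, with local minimizers separated from the global one, the minimax gap is
$$T^{-\min\{3/2,\;1+\mu/L\}+o(1)}$$
at every signal-to-noise ratio (SNR). An optimal server discards the received signal and reconstructs each device's gradient from the denoising factors and channel gains. The matching lower bound holds for all servers. Without fading, no server improves on $1/T$. When devices transmit local models, a choice previously associated with divergence, the exponent $3/2$ is achievable for every condition number.

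## I. Introduction

FL trains a shared model on data held by edge devices [2]. AirComp [3], [4] lets all devices upload at once, so that the wireless channel adds their updates. The cost is an aggregation error caused by fading and receiver noise.

A common remedy is to scale transmissions according to the size of the updates [5]. Zhu et al. [1] analyze this approach for three algorithms: AirFedAvg-S transmits gradients, AirFedAvg-M transmits model differences, and AirFedModel transmits models. Their denoising factor is the largest one compatible with every device's power budget. They obtain $\mathcal O(1/T)$ rates for the first two algorithms [1, Corollaries 1 and 5] and leave convergence guarantees for the third open. Later analyses treat quantizing hardware [6] and mobile networks [7], again with sublinear upper bounds.

Lower bounds for over-the-air convex optimization were given by Jha, Mayekar and Tyagi [8] and by Jha [9]. They use stochastic gradient oracles, and their analog encoders have data-independent scaling. They therefore do not decide whether the noise term in [1] is necessary. The denoising factor in [1] depends on the data, and the server must know it. In each round it reveals the norm of one local update, selected by the fading.

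Gradient norms can be very informative. Boulmezaoud, Cieutat and Daniilidis [10] proved that $\|\nabla f\|$ determines a bounded-below $C^2$ convex function up to a constant. This was extended to nonsmooth functions in [11] and made robust in [12]. These results compare entire gradient-norm functions. We know of no earlier sharp bound on the number of evaluations needed to recover a gradient.

### A. Main Contributions

Let $\kappa=L/\mu$ and
$$p_\kappa=\min\{3/2,\;1+1/\kappa\}.$$

- We construct a server for AirFedAvg-S with gap $T^{-p_\kappa+o(1)}$, independently of the SNR.
- We prove that no server achieves a larger exponent, even if it knows all future channel gains.
- We identify two settings in which the order $1/T$ cannot be improved.
- We show that model transmission admits a strictly larger exponent than gradient transmission when $\kappa>2$.
- We determine the exponent, $4/3$, of the randomized query complexity of recovering a gradient from gradient norms.

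**Table I. Results for full-batch local computation. The separation $\zeta$ is defined in Assumption 2.**

| Result | Transmitted signal | Setting | Minimax gap |
|---|---|---|---|
| Theorems 2, 3 | Gradient | Rayleigh, $\zeta>0$ | $T^{-p_\kappa+o(1)}$ |
| Theorems 2, 4 | Gradient | Rayleigh, $\zeta=0$, $N\ge3$ | $T^{-1+o(1)}$ |
| Theorem 4 | Gradient | No fading | $\Omega(1/T)$ |
| Corollary 2 | Difference | Rayleigh, $\zeta>0$ | At most $T^{-p_\kappa+o(1)}$ |
| Theorem 5 | Model | Rayleigh | $\mathcal O(T^{-3/2}\ln^4T)$ |

### B. Organization and Notation

Sections II and III give the tools and the model. Section IV treats gradient transmission, and Section V treats its variants. Sections VI and VII discuss consequences and conclude. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. The *slope* of $f$ is $\|\nabla f\|$. Positive constants $c,C$ may depend on the fixed problem parameters, but not on $T$ or the instance. The symbol $\iota>0$ denotes an arbitrarily small loss in an exponent.

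## II. Preliminaries

The first lemma is the classical energy identity behind the second-order dynamics of [10] and minimum action methods [13]. It says that integrating the squared slope along an approximate gradient flow reveals differences of function values.

**Lemma 1 (Action Identity).** Let $V=\frac12\|\nabla f\|^2$, and let $\gamma$ be a $C^1$ curve with velocity $u$. Then
$$\int_\tau^S V(\gamma)=f(\gamma(\tau))-f(\gamma(S))+\frac12\int_\tau^S\big(\|u+\nabla f(\gamma)\|^2-\|u\|^2\big).$$

*Proof.* Expand the square and use the chain rule. ∎

The second lemma gives the standard randomized integration rate for Lipschitz functions [14].

**Lemma 2 (Stratified Sampling).** Partition $[0,S]$ into cells of lengths $w_i$, and let $\varphi$ be $\lambda_i$-Lipschitz on cell $i$. On each cell, let $\hat\varphi$ equal the value of $\varphi$ at an independent uniform point of that cell. For $x>0$, with probability at least $1-2e^{-x^2/2}$,
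$$\sup_\tau\Big|\int_\tau^S(\hat\varphi-\varphi)\Big|\le(x+1)\Big(\sum_i\lambda_i^2w_i^4\Big)^{1/2}.$$

*Proof.* The errors on whole cells are independent, centered and bounded by $\lambda_iw_i^2$. Apply Hoeffding's maximal inequality. A partial cell adds at most $\max_i\lambda_iw_i^2$. ∎

## III. System Model

### A. Learning Problem

There are $N\ge2$ devices with objectives $F_n:\mathbb R^d\to\mathbb R$, where $d\ge2$. The server seeks the minimizer $\theta^*$ of $F=\frac1N\sum_nF_n$.

**Assumption 1 (Regularity).** Each $F_n$ is $L$-smooth and $\mu$-strongly convex, with $L>\mu$. Its minimizer has norm at most $R$.

In particular, $\|\theta^*\|\le\|\nabla F(0)\|/\mu\le\kappa R$.

**Assumption 2 (Separation).** For a given $\zeta\in[0,\mu R/4]$, every device satisfies $\|\nabla F_n(\theta^*)\|\ge\zeta$.

This holds for some $\zeta>0$ whenever no local minimizer equals $\theta^*$. Taking $\zeta=0$ removes the assumption.

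### B. Transmission Protocol

In round $t$, the server broadcasts $\theta^t$ without error. Device $n$ computes $z_n^t$ from full-batch gradients. In AirFedAvg-S, $z_n^t=\nabla F_n(\theta^t)$. In the other two algorithms, the device takes $E$ gradient steps with a learning rate $\eta^t\in(0,1/(2LE)]$ and sends the model difference or the model.

Unless stated otherwise, the channel gains $h_n^t$ are i.i.d. $\mathcal{CN}(0,1)$. As in [1, Section IV-A], devices invert their channels and the denoising factor is
$$\beta^t=\min_n\frac{|h_n^t|^2dP_0}{\|z_n^t/N\|^2}=\frac{dN^2P_0}{(M^t)^2},\qquad M^t:=\max_n\frac{\|z_n^t\|}{|h_n^t|}.\tag{1}$$
The server observes the gains, $M^t$ (equivalently $\beta^t$), and
$$\hat y^t=\frac1N\sum_nz_n^t+\frac{M^t}{N\sqrt{d\,\mathsf{SNR}}}\,w^t,\qquad w^t\sim\mathcal N(0,I_d).\tag{2}$$
The noise vectors are independent, and the SNR is finite.

A *server* is any randomized rule that chooses broadcasts and learning rates from its past observations and outputs $\hat\theta$ after $T$ rounds. Define
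$$\mathsf{Gap}^\star_T=\inf_{\text{servers}}\ \sup_{\text{instances}}\ \mathbb E\big[F(\hat\theta)-F(\theta^*)\big],$$
where the instances satisfy Assumptions 1 and 2.

**Lemma 3 (Reading a Norm).** Repeat the same broadcast and learning rate for $k$ rounds, and put $s_j=\|z_j\|$. For any threshold $\varsigma>0$,
$$\max\Big\{\varsigma,\ \min_tM^t|h_n^t|\Big\}=\max\{\varsigma,s_n\},$$
except with probability at most $\exp\big(-k\varsigma^2/(\varsigma^2+\sum_{j\ne n}s_j^2)\big)$.

*Proof.* We have $M^t|h_n^t|=\max\{s_n,\max_{j\ne n}s_j|h_n^t|/|h_j^t|\}$. The squared gains are independent exponential variables. Hence the inner maximum is at most $\varsigma$ with probability $\varsigma^2/(\varsigma^2+\sum_{j\ne n}s_j^2)$. One such round suffices. ∎

## IV. Convergence Analysis for AirFedAvg-S

### A. Upper Bound

**Theorem 1 (Recovery of an Individual Gradient).** Fix $\iota>0$ and a device $n$. Let $T\ge3$, $T^{-3/4}\le\epsilon\le1/2$ and $\|\theta\|\le2\kappa R$. There is a procedure that ignores $\hat y^t$ and, with probability at least $1-T^{-3}$, returns $\nabla F_n(\theta)$ within error $\epsilon LR$ using

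1. at most $\Lambda\epsilon^{-4/3-\iota}$ distinct broadcast points;
2. at most $\Lambda\epsilon^{-2-\iota}$ rounds;
3. at most $\Lambda\epsilon^{-2/p_\kappa-\iota}$ rounds if $\|\nabla F_n(\theta)\|\ge\zeta/2>0$.

Here $\Lambda=C(d\ln T)^C$, with $C$ independent of $d$ and the SNR.

**Theorem 2 (Achievable Optimality Gap).** If $\zeta>0$, then $\mathsf{Gap}^\star_T\le CT^{-p_\kappa+\iota}$ for every $\iota>0$. If $\zeta=0$, then $\mathsf{Gap}^\star_T\le CT^{-1+\iota}$. The constants do not depend on the SNR.

*Proof.* Both theorems are proved in Appendix A. ∎

### B. Lower Bound

**Theorem 3 (Lower Bound for All Servers).** For every $\iota>0$ and all sufficiently large $T$,
$$\mathsf{Gap}^\star_T\ge c\max\Big\{\underbrace{T^{-1-1/\kappa-\iota}}_{(a)},\ \underbrace{T^{-3/2}}_{(b)}\Big\}.$$
This holds even if the server knows all channel gains in advance.

*Proof.* See Appendix B. ∎

**Corollary 1 (Exact Exponent).** If $\zeta>0$, then for every fixed $d\ge2$, $N\ge2$ and SNR,
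$$\lim_{T\to\infty}\frac{-\ln\mathsf{Gap}^\star_T}{\ln T}=\min\Big\{\frac32,\ 1+\frac\mu L\Big\}.$$

**Remark 1.** Term (a) comes from the rarity of deep fades. In $T$ rounds, a device's slope is unlikely to be seen within distance $\rho\asymp T^{-1/2}$ of its own minimizer. A change of slope confined to this ball can alter the gradient at unit distance by about $\rho^{1+1/\kappa}$. Term (b) is the cost of integrating a Lipschitz function, and it persists even when all slopes are reported exactly. The two exponents meet at $\kappa=2$.

### C. Case Study: When $1/T$ Cannot Be Improved

**Theorem 4 (Necessity of Fading and Separation).** For all sufficiently large $T$, we have $\mathsf{Gap}^\star_T\ge c/T$ in each of the following cases:

1. $|h_n^t|=1$ for all $n$ and $t$;
2. the fading is Rayleigh, $\zeta=0$ and $N\ge3$.

*Proof.* See Appendix B. ∎

**Remark 2.** Deep fades increase the noise in (2), yet they are what makes a rate faster than $1/T$ possible. Without fading, (1) reveals only the largest slope.

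## V. Variants of AirFedAvg

### A. Transmission of Model Differences

**Corollary 2 (Finite Precision and AirFedAvg-M).** Theorem 2 remains valid if the products $M^t|h_n^t|$ are known only to relative accuracy $T^{-2}$. It also holds for AirFedAvg-M with any $E$.

*Proof.* See Appendix C. ∎

Thus $\mathcal O(\log T)$ significant bits per observation suffice.

### B. Transmission of Local Models

**Theorem 5 (Convergence of AirFedModel).** For every $E\ge1$, $\zeta\ge0$ and SNR, AirFedModel satisfies $\mathsf{Gap}^\star_T=\mathcal O(T^{-3/2}\ln^4T)$.

*Proof.* See Appendix C. ∎

**Remark 3.** For full batches and a redesigned server, this supplies the convergence guarantee sought in [1, Section VI-F]. By Theorem 3, it is polynomially faster than every server for gradient transmission when $\kappa>2$. The ranking of transmitted signals in [1] therefore depends on how the server uses its observations.

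## VI. Discussions

### A. Query Complexity of Gradient Recovery

**Corollary 3.** Fix $d\ge2$, and let $f$ satisfy Assumption 1. The worst-case number of exact slope queries needed to estimate $\nabla f$ at a given point of norm at most $R$, within error $\epsilon$ and with probability $2/3$, is $\epsilon^{-4/3+o(1)}$.

*Proof.* The upper bound is item 1 of Theorem 1 with $T=\lceil\epsilon^{-4/3}\rceil$, after rescaling. The lower bound is at the end of Appendix B-C. ∎

### B. Privacy

Receiver noise has been proposed as a source of privacy [16]. Under (1), Theorem 1 recovers an individual full-batch gradient regardless of that noise. Schemes with data-independent scaling are not affected.

### C. Scope

The exponents are asymptotic in $T$, and the constants in Theorem 1 are large. The server is a proof of achievability rather than a practical training method. Full batches isolate the channel's contribution: with persistent gradient noise, the classical $\Omega(1/T)$ bound applies even over a perfect channel [17]. Our lower bounds concern the transmitters of [1] and make no claim about other encoders.

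## VII. Concluding Remarks

The denoising factor is itself a measurement of the local objectives. Under Rayleigh fading and separated minimizers, it raises the optimal exponent of full-batch AirFedAvg-S to exactly $\min\{3/2,1+\mu/L\}$. The received signal adds nothing to this exponent. Matching lower bounds for the other two transmitted signals, and the exponents for other fading laws, remain open.

## Appendix A: Proofs of Theorems 1 and 2

### A. Preliminaries

Rescale so that $L=R=1$ and $\mu=1/\kappa$. Put $f=F_n$, $V=\frac12\|\nabla f\|^2$ and $s_0=\|\nabla f(\theta)\|\le G:=2\kappa+1$.

A *path* is a continuous $u:[0,S]\to\mathbb R^d$ together with $\gamma(\tau)=\theta+\int_0^\tau u$. It is *$\delta$-accurate* if $\|u+\nabla f(\gamma)\|\le\delta$ on $[0,S]$.

We write $X\lesssim Y$ if $X/Y$ is bounded by a polynomial in $d$, $S$ and $\ln T$ that is known to the server. Our final choices give $S=\mathcal O(\ln(dT))$ and accuracy parameters that are at least inverse polynomial in $dT$. "With high probability" means with failure probability $(dT)^{-C}$ for a sufficiently large $C$. There are polynomially many such events, so a union bound gives total failure probability at most $T^{-3}$.

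We use smoothing over a cube [15]. For $\xi$ uniform on $Q=[-\sigma,\sigma]^d$, let
$$\bar f(x)=\mathbb Ef(x+\xi),\quad \bar V(x)=\mathbb EV(x+\xi),\quad g=\nabla\bar f,\quad H=\nabla^2\bar f.$$
Then $\mu I\preceq H\preceq I$, and
$$\|g-\nabla f\|\le\sqrt d\,\sigma,\qquad \operatorname{Lip}(H)\le\sqrt d/\sigma,\qquad\|\nabla\bar V-Hg\|\le2\sqrt d\,\sigma.\tag{3}$$
The second bound holds because shifting the uniform law on $Q$ by $x$ changes it by at most $\|x\|_1/(2\sigma)$ in total variation. The third follows from $\nabla V=\nabla^2f\,\nabla f$ almost everywhere.

### B. Integrating Along a Path

**Lemma 4.** Let $S$ be a positive integer and $\sigma\le D\lesssim1$. Suppose that
$$\|u(\tau)+\nabla f(\gamma(\tau)+\xi)\|\le D\quad\text{for all }\tau\in[0,S],\ \xi\in Q.\tag{4}$$
With high probability, the server obtains a continuous estimate of $\tau\mapsto\int_\tau^S(Hg)(\gamma)$ with uniform error at most $\bar\sigma$. Here $\sigma\le\bar\sigma\lesssim\sigma$, and $\bar\sigma$ does not depend on $D$. The numbers of points and rounds are respectively
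$$\lesssim(D/\sigma)^2\sigma^{-4/3}\qquad\text{and}\qquad\lesssim(D/\sigma)^4\sigma^{-4/3}\max\{D,s_0e^{-S}\}^{-2/3}.$$

*Proof.* By convexity and (4), the distance from $\gamma$ to the minimizer of $f$ grows at rate at most $D$. Hence all devices have slopes $\lesssim1$ on $\gamma+Q$.

*Step 1: reading slopes.* Let $s=\|\nabla f(\gamma)\|$. Almost everywhere, $|\dot s|\le\|u\|\le s+D$, so $s+D$ changes by a factor of at most $e$ per unit time. For the block $[i,i+1]$, set $\ell_i=\|u(i)\|+2D$. Then
$$s(i)+D\le\ell_i\le3(s(i)+D),\qquad\max\{D,s_0e^{-S}\}\le\ell_i\lesssim1.$$
On this block, $\|u\|\le e\ell_i$, and the slopes on $\gamma+Q$ lie between $\ell_i/(3e)-3D$ and $4\ell_i$.

Apply Lemma 3 with $\varsigma_i=\sigma\ell_i/(50D)$. If $\ell_i\ge50D$, all these slopes exceed $\varsigma_i$ and are read exactly. Otherwise $\varsigma_i\le\sigma$. In either case, a value of $V$ is obtained within $\sigma^2/2$ using $\lesssim(D/\sigma)^2\ell_i^{-2}$ rounds. Below we only need error at most $\sigma^2$.

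*Step 2: integrating.* Fix $\xi\in Q$. On block $i$, the function $V(\gamma+\xi)$ is $11\ell_i^2$-Lipschitz. Divide the block into $\lceil(\ell_i/\sigma)^{4/3}\rceil$ equal cells. Its contribution to the sum in Lemma 2 is at most $121\sigma^4$. We therefore obtain $\int_\tau^SV(\gamma+\xi)$ for all $\tau$ with error $\lesssim\sigma^2$, uniformly in $D$.

*Step 3: differentiating.* Let $\xi^{j,\pm}$ be $\xi$ with coordinate $j$ replaced by $\pm\sigma$. Define
$$Z_j(\tau)=\frac1{2\sigma}\int_\tau^S\big[V(\gamma+\xi^{j,+})-V(\gamma+\xi^{j,-})\big].$$
For uniform $\xi$, its mean is $\int_\tau^S\partial_j\bar V(\gamma)$. Lemma 1 and (4) give
$$\big|Z_j(\tau)-\partial_jf(\gamma(\tau))+\partial_jf(\gamma(S))\big|\le SD+2\sqrt d\,\sigma\lesssim D.$$
Also, $Z_j$ has Lipschitz constant $\lesssim1$ in $\tau$. By Hoeffding's inequality on a grid, an average of $\lesssim(D/\sigma)^2$ independent copies is uniformly within $\sigma$ of the mean. Step 2 computes each copy with error $\lesssim\sigma$, and (3) replaces $\nabla\bar V$ by $Hg$. Multiplying the costs of the three steps gives the stated counts. ∎

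### C. Refining a Path

The next lemma gains accuracy by giving up the last part of a path.

**Lemma 5.** Let $1\le\Delta\le S$ be integers, $K=e^{\mu\Delta}$ and $\delta\le G$. From a $\delta$-accurate path on $[0,S]$, the server obtains with high probability a $(\Lambda_0\delta/K)$-accurate path on $[0,S-\Delta]$, where $1\le\Lambda_0\lesssim1$. It uses $\lesssim K^9\delta^{-4/3}$ points, and its number of rounds is
$$\lesssim K^9\delta^{-4/3}\max\{\delta,s_0e^{-S}\}^{-2/3}.\tag{5}$$

*Proof.* Let $(u_0,\gamma_0)$ be the given path, and take $\sigma=\delta/K$. Define
$$q(x)=\|x-\gamma_0(S)\|^2-\langle u_0(S),x\rangle-\bar f(x),$$
$$r=u+g(\gamma),\qquad J(u)=\tfrac12\|r\|_{L^2}^2+q(\gamma(S)).$$
The $L^2$ gradient of $J$ is
$$W(\tau)=r(\tau)+\int_\tau^SH(\gamma)r+\nabla q(\gamma(S)).\tag{6}$$
Since $\int_\tau^SH(\gamma)u=g(\gamma(S))-g(\gamma(\tau))$, this equals
$$W(\tau)=u(\tau)+\int_\tau^S(Hg)(\gamma)+2(\gamma(S)-\gamma_0(S))-u_0(S).\tag{7}$$
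Only the integral in (7) is unknown to the server. Whenever (4) holds, Lemma 4 gives $\hat W$ with $\|\hat W-W\|_\infty\le\bar\sigma$.

*Step 1: bounds on a sublevel set.* We have $I\preceq\nabla^2q\preceq2I$ and $\|\nabla q(\gamma_0(S))\|\lesssim\delta$. Hence $J(u_0)-\min q\lesssim\delta^2$. Put $Y=r-W$. For every $u$ with $J(u)\le J(u_0)$, it follows from this bound and (6) that
$$\|r\|_{L^2}\lesssim\delta,\qquad\|\nabla q(\gamma(S))\|\lesssim\delta,\qquad\|Y\|_\infty\lesssim\delta.\tag{8}$$

Replacing $u$ by $u+v$ changes $\gamma$ by $\Gamma(\tau)=\int_0^\tau v$, where $\|\Gamma\|_\infty\le\sqrt S\|v\|_{L^2}$. The change in $r$ has $L^2$ norm at most $(1+S)\|v\|_{L^2}$. By (3), it differs pointwise from $v+H\Gamma$ by at most $\sqrt d\|\Gamma\|^2/\sigma$. Expanding $J$ and using (8) gives
$$J(u+v)\le J(u)+\langle W,v\rangle+B\|v\|_{L^2}^2,\qquad1\le B\lesssim K.\tag{9}$$

*Step 2: descent.* Start at $u_0$ and put $\lambda=1/(4B)$. While $\|\hat W\|_{L^2}>2\sqrt S\bar\sigma$, replace $u$ by $u-\lambda\hat W$. By (9), each step lowers $J$ by at least $\lambda\|\hat W\|_{L^2}^2/4\ge\lambda\sigma^2$. Thus (8) persists, and there are $\lesssim K^3$ steps.

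To verify (4) inductively, note that the next residual is
$$r^+=(1-\lambda)r+\lambda(Y+W-\hat W)+g(\gamma^+)-g(\gamma).$$
By (8), $\|\hat W\|_{L^2}\lesssim\delta$, so the sum of the terms after $(1-\lambda)r$ has uniform norm $\lesssim\lambda\delta$. Therefore $\|r\|_\infty\lesssim\delta$ throughout. These bounds do not involve $D$, so (4) holds at every step with one value $D$ satisfying $\delta\le D\lesssim\delta$.

*Step 3: decay away from the endpoint.* At termination, $\|W\|_{L^2}\lesssim\sigma$. By (6), $\dot Y=H(Y+W)$. Solving backward from $S$ and using $\mu I\preceq H\preceq I$, we obtain
$$\|Y(\tau)\|\le e^{-\mu(S-\tau)}\|Y(S)\|+\int_\tau^S\|W\|\lesssim\sigma\quad\text{for }\tau\le S-\Delta.$$
Return $u'=u-\hat W$. Its curve satisfies $\|\gamma'-\gamma\|_\infty\lesssim\sigma$, and
$$u'+g(\gamma')=Y+(W-\hat W)+g(\gamma')-g(\gamma).$$
Together with (3), this gives the claimed accuracy. The costs follow from $\lesssim K^3$ calls to Lemma 4 with $D/\sigma\lesssim K$. ∎

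### D. Proof of Theorem 1

Fix $m=\lceil9/\iota\rceil$. The path $u\equiv0$ on $[0,m\Delta]$ is $G$-accurate. Apply Lemma 5 $m$ times, always using the value of $\Lambda_0$ for the horizon $m\Delta$. Before application $j=0,\dots,m-1$, the horizon and accuracy are
$$S_j=(m-j)\Delta,\qquad\delta_j=G(\Lambda_0/K)^j.$$
Choose the smallest positive integer $\Delta$ for which $\delta_m\le\epsilon$. Since $\Lambda_0$ grows polynomially in $\Delta$, we have $\Delta=\mathcal O(\ln(dT))$ and $K^m\lesssim1/\epsilon$. Moreover, $K^{-j}\le\delta_j\le G$. The final value of $-u(0)$ is within $\epsilon$ of $\nabla f(\theta)$.

The number of points is $\lesssim K^{9+4m/3}$, and the number of rounds is $\lesssim K^{9+2m}$. This proves items 1 and 2.

Now suppose $s_0\ge\zeta/2>0$. Since $e^{-S_j}=K^{-\kappa(m-j)}$, the bound (5) is
$$\lesssim K^{\,9+\frac43j+\frac23\min\{j,\ \kappa(m-j)\}}.$$
Over real $j\in[0,m]$, this exponent is largest at $j=m$ or at $j=\kappa m/(\kappa+1)$. Its maximum is
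$$9+m\max\Big\{\frac43,\frac{2\kappa}{\kappa+1}\Big\}=9+\frac{2m}{p_\kappa}.$$
This proves item 3. ∎

### E. Proof of Theorem 2

Let $\theta_0=0$, $R_k=\kappa(1-\mu/2)^k$ and $\epsilon_k=\mu R_k/2$. Estimate each $\nabla F_n(\theta_k)$ within $\epsilon_k$ by Theorem 1, and subtract the average estimate from $\theta_k$. If all estimates succeed, induction gives
$$\|\theta_{k+1}-\theta^*\|\le(1-\mu)R_k+\epsilon_k=R_{k+1}.$$
Stop when $\epsilon_k<T^{-3/4}$ or the rounds run out. Output the last completed iterate, projected onto the ball of radius $\kappa$. Failed estimates contribute $\mathcal O(T^{-2})$ to the expected gap.

Suppose $\zeta>0$. Only a constant number of steps have $R_k>\zeta/2$, and each costs $\lesssim1$ rounds by item 2. Item 3 applies to all later steps. The total cost through step $k$ is therefore $\lesssim R_k^{-2/p_\kappa-\iota}$. Since the gap at $\theta_k$ is at most $R_k^2/2$, the claim follows after adjusting $\iota$. For $\zeta=0$, use item 2 throughout. ∎

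## Appendix B: Proofs of Theorems 3 and 4

### A. Preliminaries

Rescale so that $L=1$ and $R=9$. Let $A$ be diagonal with entries in $(\mu,1)$. The *base instance* is
$$F_n^0(\theta)=\tfrac12\langle\theta-c_n,A(\theta-c_n)\rangle,$$
where $c_n=0$ for odd $n$ and $c_n=9e_1$ for even $n$. Its global minimizer is $\theta^\circ=x_0e_1$, with $3\le x_0\le9/2$.

We perturb only device 1, taking $F_1=F_1^0+\psi$. Our perturbations have $\sup\|\nabla\psi\|=o(1)$ and $\|\nabla^2\psi\|\le C\alpha$, for an amplitude $\alpha$ that we choose small. Hence Assumptions 1 and 2 hold for large $T$.

In the *reference experiment* for $\psi$, the server receives the true $M^t$, but the mean of (2) is replaced by $\nabla F^0(\theta^t)$.

**Lemma 6.** The true and reference experiments differ by at most $C\sqrt T\sup\|\nabla\psi\|$ in total variation.

*Proof.* Given the gains and the past, the Kullback–Leibler divergence in round $t$ is
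$$\frac{d\,\mathsf{SNR}\,\|\nabla\psi(\theta^t)\|^2}{2(M^t)^2}.$$
The minimizers of $F_1$ and $F_2$ are at least $8$ apart, so at every point one of their slopes is at least $4\mu$. Thus $(M^t)^{-2}\le(|h_1^t|^2+|h_2^t|^2)/(16\mu^2)$. Apply the chain rule and Pinsker's inequality. ∎

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a vector $y$, put $\Psi(y)=y_1\chi(2-2\|y\|)$.

### B. Term (a): A Change of Slope Near the Local Minimizer

The following change of variables, a classical generating-function device, makes the change in squared slope linear in the perturbation.

**Lemma 7.** Let $\varphi$ be smooth with $\|\nabla^2\varphi\|\le\mu$. Define
$$\theta=w-\tfrac12A^{-1}\nabla\varphi(w),\qquad\psi(\theta)=\varphi(w)-\tfrac14\langle\nabla\varphi(w),A^{-1}\nabla\varphi(w)\rangle.$$
Then $\nabla\psi(\theta)=\nabla\varphi(w)$, $\|\nabla^2\psi\|\le2\sup\|\nabla^2\varphi\|$, and
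$$\|A\theta+\nabla\psi(\theta)\|^2=\|A\theta\|^2+2\langle Aw,\nabla\varphi(w)\rangle.\tag{10}$$

*Proof.* The map $w\mapsto\theta$ differs from the identity by a smooth $\frac12$-Lipschitz map. It is therefore a diffeomorphism with a $2$-Lipschitz inverse. Differentiation gives $d\psi=\langle\nabla\varphi(w),d\theta\rangle$, which proves the first two claims. For (10), use $A\theta+\frac12\nabla\psi(\theta)=Aw$. ∎

Choose $\mu<b<a<1$ with $b/a\le1/\kappa+\iota$, and let $A=\operatorname{diag}(a,b,\dots,b)$. For $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, set
$$\Phi(x,y)=\chi(x-1)\Psi(x^{-b/a}y)$$
when $x>1$, and $\Phi=0$ otherwise. Its first and second derivatives are bounded. Apply Lemma 7 to $\varphi(w)=\alpha\rho^2\Phi(w/\rho)$. Then $\sup\|\nabla\psi\|\le C\alpha\rho$.

The vector $x^{-b/a}y$ is constant along the flow $\dot w=Aw$. Hence $\langle Aw,\nabla\varphi(w)\rangle=0$ unless $\|w\|\le3\rho$. By (10), the slopes of $F_1$ and $F_1^0$ agree exactly outside a ball of radius $C\rho$.

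Inside that ball, both slopes are at most $C\rho$, while device 2 has slope at least $c$. The two instances can therefore give different values of $M^t$ only if
$$|h_1^t|^2\le C\rho^2|h_2^t|^2.$$
This event depends only on the gains, and it occurs in some round with probability at most $CT\rho^2$. Take $\rho=c/\sqrt T$ with $c$ small. By Lemma 6, the base and perturbed experiments then differ by at most $1/2$ in total variation.

The Lipschitz bound on $\nabla\varphi$ in Lemma 7 gives
$$\|\nabla\psi(\theta^\circ)\|\ge\tfrac23\|\nabla\varphi(\theta^\circ)\|=\tfrac23\alpha\rho(\rho/x_0)^{b/a}.$$
By smoothness, the two global minimizers are at least $\|\nabla\psi(\theta^\circ)\|/N$ apart. On one of the instances, the output misses the minimizer by at least half this distance with probability at least $1/4$. Strong convexity gives expected gap at least $cT^{-1-b/a}$. ∎

### C. Term (b): Many Small Changes of Slope

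We adapt the random-sign argument for numerical integration [14]. Because slopes are observed exactly, we prescribe the slope first and then solve for the objective.

*Step 1: the slope.* Let $A=aI$ with $a=(1+\mu)/2$. Use polar coordinates $(r,\vartheta)$ in the first two variables. Put $m=2T$, $k=\lceil m^{3/4}\rceil$ and $\phi=k\vartheta$. For $\omega\in\{-1,1\}^m$, define
$$\Omega(r)=\frac{\alpha}{4\sqrt m}\sum_{i=1}^m\omega_i\,\chi\big(m(r-1)-i+1\big),\qquad s_\omega=ar+\frac{\Omega'(r)\sin\phi}{k^2}.$$
Each value of $s_\omega$ depends on at most one sign.

Call $\omega$ *good* if all its partial sums have absolute value at most $4\sqrt m$. By Kolmogorov's inequality, a uniform $\omega$ is good with probability at least $15/16$. For good $\omega$,
$$|\Omega|\le\alpha,\qquad|\Omega'|\le C\alpha\sqrt m,\qquad|\Omega''|\le C\alpha k^2.\tag{11}$$

*Step 2: the objective.* For good $\omega$, we seek
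$$\psi=k^{-2}\big[\Omega(r)\sin\phi+v(r,\phi)\big],$$
with $v=0$ for $r\le1$. The planar function $ar^2/2+\psi$ has slope $s_\omega$ if $v_r+\mathcal H(r,\phi,v_\phi)=0$, where
$$\mathcal H(r,\phi,p)=\frac{P^2}{r^2\Big(s_\omega+\sqrt{s_\omega^2-P^2/(kr)^2}\Big)},\qquad P=p+\Omega(r)\cos\phi.$$
For $r\ge1$, $|p|\le\alpha$ and small $\alpha$, the function $\mathcal H$ is $r^{-3}P^2$ times a factor whose $(\phi,p)$-derivatives through order two are bounded uniformly in $m$. Consequently,
$$|\mathcal H|+|\mathcal H_\phi|+|\mathcal H_{\phi\phi}|\le\frac{C\alpha^2}{r^3},\quad|\mathcal H_p|+|\mathcal H_{\phi p}|\le\frac{C\alpha}{r^3},\quad|\mathcal H_{pp}|\le\frac C{r^3}.\tag{12}$$

Solve the characteristic equations $\dot\phi=\mathcal H_p$, $\dot p=-\mathcal H_\phi$ from $(\phi_0,0)$ at $r=1$. Put $X=\partial\phi/\partial\phi_0$ and $q=(\partial p/\partial\phi_0)/X$. These satisfy
$$\dot q=-\mathcal H_{\phi\phi}-2\mathcal H_{\phi p}q-\mathcal H_{pp}q^2,\qquad\dot X=(\mathcal H_{\phi p}+\mathcal H_{pp}q)X.$$
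As long as $|p|,|q|\le\alpha$, integrating (12) gives $|p|,|q|\le C\alpha^2$ and $|\ln X|\le C\alpha$. For small $\alpha$, these bounds therefore hold for all $r\ge1$. The characteristics never cross, and they yield a smooth solution $v$, $2\pi$-periodic in $\phi$, with $v_\phi=p$ and $v_{\phi\phi}=q$. Starting the characteristics at $r=1/2$ gives the same solution, so $v$ is smooth across $r=1$.

The equation and its derivatives give $|v_r|+|v_{r\phi}|\le C\alpha^2$ and $|v_{rr}|\le C\alpha^2\sqrt m$. In the polar frame, the Hessian of $\psi$ has entries
$$\psi_{rr},\qquad\frac{\psi_{r\vartheta}}r-\frac{\psi_\vartheta}{r^2},\qquad\frac{\psi_{\vartheta\vartheta}}{r^2}+\frac{\psi_r}r.$$
Using (11), we obtain $\|\nabla^2\psi\|\le C\alpha$ and $\|\nabla\psi\|\le C\alpha/k$. Extend $\psi$ to $\mathbb R^d$ independently of the other coordinates. They add only a known term to the squared slope of $F_1$.

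*Step 3: estimation.* Let $Z=m^{-1/2}\sum_i\omega_i$. Since $x_0>2$,
$$\partial_2\psi(\theta^\circ)=\frac{\alpha}{4kx_0}\big(Z+\mathcal O(\alpha)\big).\tag{13}$$
The minimizer satisfies $\theta^*=\theta^\circ-\nabla\psi(\theta^*)/(aN)$. Its second coordinate is thus
$$\theta_2^*=-\frac{\alpha}{4aNkx_0}\big(Z+\mathcal O(\alpha)\big).\tag{14}$$
Fix $\alpha$ so that both $\mathcal O(\alpha)$ terms are at most $1/8$ in absolute value.

The reference experiment depends only on $s_\omega$, so it is defined for every $\omega$. Draw $\omega$ uniformly. The server learns at most $T=m/2$ signs, and the others remain conditionally independent and uniform. Each value of their sum has probability at most $\sqrt{2/m}$, and the values are spaced by $2$. For $m\ge100$, every estimate $\hat Z$ therefore satisfies
$$\Pr\big(|\hat Z-Z|\le\tfrac14\big)\le\Big(\frac{\sqrt m}4+1\Big)\sqrt{\frac2m}\le\frac12.\tag{15}$$

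For good $\omega$ and large $T$, Lemma 6 bounds the distance to the true experiment by $C\sqrt T/k\le1/8$. Hence some good $\omega$ has failure probability at least $1/2-1/16-1/8>1/4$ in the true experiment. By (14), the output is then at least $c/k$ from $\theta^*$ with this probability. The expected gap is at least $cT^{-3/2}$, which completes Theorem 3.

Finally, (13) and (15) show that $T$ exact slope queries cannot estimate $\nabla F_1(\theta^\circ)$ within $cT^{-3/4}$ with probability above $8/15$ for every good $\omega$. This is the lower bound in Corollary 3. ∎

### D. Proof of Theorem 4

For item 1, use the construction for term (a) with a small constant $\rho$ and $\alpha=c/\sqrt T$. Wherever the two slopes of device 1 differ, both are smaller than that of device 2. Thus $M^t$ is the same for the two instances. Lemma 6 bounds their total variation distance by $1/2$, while their minimizers are at least $c/\sqrt T$ apart.

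For item 2, take $c_2=9e_1$, $c_3=-9e_1$ and all other centers zero, so that $\theta^\circ=0$. Let $\psi(\theta)=\alpha\rho^2\Psi(\theta/\rho)$, with $\alpha$ a small constant and $\rho=c/\sqrt T$. The slope of device 1 changes only within distance $\rho$ of the origin, so the total variation bound for term (a) applies. Since $\|\nabla\psi(0)\|=\alpha\rho$, the minimizers are again at least $c/\sqrt T$ apart.

In both cases, the same two-point argument gives expected gap at least $c/T$. ∎

## Appendix C: Proofs for the Variants

Gradient descent with $\eta\le1/L$ does not increase the gradient norm of a smooth convex function. Hence the model $\theta_n^E$ reached after $E$ steps from $\theta$ satisfies
$$\|\theta_n^E-\theta+E\eta\nabla F_n(\theta)\|\le L(E\eta)^2\|\nabla F_n(\theta)\|.\tag{16}$$

### A. Proof of Corollary 2

A relative error $T^{-2}$ changes each value of $V$ read in Lemma 4 by $\lesssim T^{-2}$. Every smoothing width used there satisfies $\sigma\ge K^{-m}\gtrsim T^{-3/4}$. For large $T$, the extra error is below $\sigma^2/2$, which Step 1 of that lemma allows.

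For AirFedAvg-M, choose $\eta=1/(LET^2)$. By (16), $M^t/(E\eta)$ equals the corresponding value for AirFedAvg-S up to relative error $T^{-2}$. ∎

### B. Proof of Theorem 5

Consider a broadcast $\theta\ne0$ in a fixed bounded set. By (16), for sufficiently small $\eta$, all $\|z_n\|$ lie in $[\|\theta\|/2,2\|\theta\|]$. Lemma 3 with $\varsigma=\|\theta\|/2$ reads them all exactly in $\mathcal O(\ln T)$ rounds, with failure probability at most $T^{-4}$. Moreover,
$$\frac{\|\theta\|^2-\|z_n\|^2}{2E\eta}=\langle\theta,\nabla F_n(\theta)\rangle+\mathcal O(E\eta).$$
The server thus obtains $\langle\theta,\nabla F(\theta)\rangle$ to any desired accuracy.

Now use
$$F(\theta)-F(0)=\int_0^1\langle\theta,\nabla F(\tau\theta)\rangle\,d\tau.$$
The integrand is $L\|\theta\|^2$-Lipschitz. Lemma 2 with $m$ equal cells estimates the integral within $\varepsilon=Cm^{-3/2}\sqrt{\ln T}$, with high probability. Forward differences with step $\sqrt\varepsilon$ then give $\nabla F(\theta)$ within $C\sqrt\varepsilon$, using $\mathcal O(m\ln T)$ rounds.

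Run $\mathcal O(\ln T)$ gradient steps of size $1/L$, projected onto the ball of radius $\kappa R$, with $m\asymp T/\ln^2T$. Exact steps contract by the factor $1-1/\kappa$, so the final distance to $\theta^*$ is $\mathcal O(\sqrt\varepsilon)$. The total failure probability is $\mathcal O(T^{-3})$. The expected gap is therefore $\mathcal O(\varepsilon)=\mathcal O(T^{-3/2}\ln^4T)$. ∎
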